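# A Short Proof of the Strong Consistency Rates in a Semi-Parametric Errors-in-Variables Model with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the model $y_i=\xi_i\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$, with some responses missing, Zhang and Zhang obtained the almost sure rate $o(n^{-1/4})$ for three pairs of estimators of $\beta$ and $g(\cdot)$. We derive all six rates from one short calculation. The setting is theirs: independent errors with bounded moments of some order $p>4$, a bounded nondegenerate design, Lipschitz functions, and small, localized probability weights. We state explicitly the conventions on the weights and the design that the result needs, and we drop their column-sum conditions.

*Keywords.* Partially linear model, measurement error, imputation, almost sure rate.

## 1. Introduction

This note concerns the semi-parametric errors-in-variables (EV) model

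$$y_i=\xi_i\beta+g(t_i)+\epsilon_i,\qquad x_i=\xi_i+\mu_i,\qquad 1\le i\le n, \tag{1.1}$$

whose nonrandom design satisfies $t_i\in[0,1]$ and

$$\xi_i=h(t_i)+v_i. \tag{1.2}$$

The slope $\beta$ and the function $g(\cdot)$ are unknown. One observes $x_i$, $t_i$ and an indicator $\delta_i\in\{0,1\}$, and one sees $y_i$ only when $\delta_i=1$.

Without measurement error, $\beta$ can be estimated by regressing partial residuals on each other, as in Speckman [5]. Liang et al. [3] corrected this estimator for measurement error. For missing responses, Wang and Sun [6] studied imputation and regression surrogate estimators. Zhang and Zhang [8] combined these constructions in model (1.1) and gave the rate $o(n^{-1/4})$ a.s. for the complete-case, imputation and surrogate estimators. The same model appears in [9], and Zhang and Xiao [7] treat a heteroscedastic version.

The proof in [8] takes the estimators one at a time. It splits the three slope errors into 12, 21 and 7 terms and the three curve errors into 5, 10 and 6 terms. These are bounded with two imported strong laws for weighted sums.

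Our proof rests on two observations. First, the three procedures are a single procedure applied to three response vectors of the same form. Second, every term created by smoothing the errors or $g$ is $o(n^{-1/4})$ in the empirical norm. Such terms can be removed by the Cauchy–Schwarz inequality before any product is expanded, which leaves two sums of independent variables in the numerator. The only probabilistic tools are the Borel–Cantelli lemma, Bernstein's inequality and Kolmogorov's strong law. The truncation and Abel summation in the auxiliary lemmas are standard devices, found in Härdle et al. [2, Appendix], on which [8] also relies. We prove these lemmas in full.

Section 2 gives the assumptions and compares them with those of [8]. Section 3 states the theorems, Section 4 states three lemmas, and Section 5 contains the proofs.

## 2. Assumptions

Put $r_n=n^{-1/4}$ and $T_n=\{t_1,\dots,t_n\}$. When $g$ is to be estimated at a further point $t\in[0,1]$, we adjoin $t$ to $T_n$. Weights $w_1(s),\dots,w_n(s)$, which depend on $n$, are called *regular* if they form a probability vector for each $s\in T_n$ and

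$$\max_{s\in T_n}\sum_{j=1}^n w_j(s)I(|t_j-s|>ar_n)=o(r_n)\quad\text{for every }a>0, \tag{2.1}$$

$$\max_{s\in T_n}\max_{j\le n}w_j(s)=o(n^{-1/2}\log^{-1}n). \tag{2.2}$$

**(A0)** The variables $\epsilon_i,\mu_i,\delta_i$ $(i\ge1)$ are mutually independent, $E\epsilon_i=E\mu_i=0$, $E\epsilon_i^2=1$, and $E\mu_i^2=\Xi_\mu^2>0$ is known. For some $p>4$, $\sup_iE(|\epsilon_i|^p+|\mu_i|^p)<\infty$.

**(A1)** The numbers $v_i$ satisfy:

- (i) $n^{-1}\sum_{i\le n}v_i^2\to\Sigma_0$ and $n^{-1}\sum_{i\le n}\delta_iv_i^2\to\Sigma_1$ a.s., with $0<\Sigma_0,\Sigma_1<\infty$.
- (ii) $\max_{m\le n}|\sum_{k\le m}v_{j_k}|=O(\sqrt n\log n)$ a.s., uniformly over the permutations $(j_1,\dots,j_n)$ that sort the vectors $w(t_1),\dots,w(t_n)$ in decreasing order, ties being broken by index. Here $w$ stands for the weights of (A3), and also those of (A4) when (A4) is assumed.
- (iii) $\max_{i\le n}|v_i|=O(1)$.

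**(A2)** $g$ and $h$ are Lipschitz on $[0,1]$.

**(A3)** The weights $w_j=\delta_jW^c_{nj}$, determined by the design and the indicators, are a.s. regular.

**(A4)** The nonrandom weights $w_j=W_{nj}$ are regular.

**Remark 2.1.** We omit the column-sum conditions (A3)(i) and (A4)(i) of [8]. We spell out two conventions that [8] uses without listing them, both visible in its proof of Theorem 3.1(b).

The first is that the $\delta_jW^c_{nj}$ are probability weights. The printed conditions alone would admit $W^c_{nj}\equiv0$, for which the estimate of $g$ is zero.

The second is that (2.1) and (2.2) hold at the point $t$ where $g$ is estimated. Conditions at the design points alone would allow all the weight at $t$ to fall on a single observation.

**Remark 2.2.** In [8] the permutation in (A1)(ii) is not specified. The proof there applies the condition to whichever permutations Abel's inequality calls for, so it treats the permutation as arbitrary. That reading implies our (A1)(ii). Moreover, both proofs use (A1)(ii) only to obtain the limits in Lemma 4.2(b) below, so any reading that supports the original proof also supports ours.

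We name the permutations because neither extreme reading is satisfactory. If all permutations are required, listing the $v_i$ by sign gives $\sum|v_i|=O(\sqrt n\log n)$, which contradicts (i) and (iii). If only one is required, take $h=0$, $v_i=(-1)^i$, and $\delta_i=1$ exactly for even $i$. Then $(\beta,g)$ and $(\beta+1,g-1)$ produce the same data, and no estimator is consistent.

**Remark 2.3.** The assumptions above can be met. Let $t_i=i/n$, and let the $\delta_i$ be i.i.d. with positive mean. Let $W_{nj}(s)$ be uniform on $\{j:|t_j-s|\le n^{-1/3}\}$, and let $\delta_jW^c_{nj}(s)$ be uniform on the complete cases in that set. By Hoeffding's inequality [1, Chapter 2] and Borel–Cantelli, the weights are a.s. well defined for large $n$ and are $O(n^{-2/3})$. So (A3) and (A4) hold.

Now draw the $v_i$ as independent fair signs, independently of the $\delta_i$. Each of the at most $2n^2$ partial sums in (A1)(ii) exceeds $\sqrt n\log n$ in modulus with probability at most $2e^{-(\log n)^2/2}$. Hence almost every sign sequence is a design satisfying (A1).

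## 3. Main Results

The estimators are those of [8]. For $z\in\mathbb R^n$ write

$$\tilde z_i^c=z_i-\sum_j\delta_jW^c_{nj}(t_i)z_j,\qquad \tilde z_i=z_i-\sum_jW_{nj}(t_i)z_j.$$

The complete-case estimators are

$$\hat\beta_c=\frac{\sum_i\delta_i\tilde x_i^c\tilde y_i^c}{\sum_i\delta_i[(\tilde x_i^c)^2-\Xi_\mu^2]},\qquad \hat g_n^c(s)=\sum_j\delta_jW^c_{nj}(s)(y_j-x_j\hat\beta_c). \tag{3.1}$$

Let $U_i^{[R]}=x_i\hat\beta_c+\hat g_n^c(t_i)$ be the fitted values, and put $U_i^{[I]}=\delta_iy_i+(1-\delta_i)U_i^{[R]}$. The imputation estimators are

$$\hat\beta_I=\frac{\sum_i\tilde x_i\tilde U_i^{[I]}}{\sum_i(\tilde x_i^2-\delta_i\Xi_\mu^2)},\qquad \hat g_n^{[I]}(s)=\sum_jW_{nj}(s)(U_j^{[I]}-x_j\hat\beta_I), \tag{3.2}$$

and the surrogate estimators are

$$\hat\beta_R=\frac{\sum_i\tilde x_i\tilde U_i^{[R]}}{\sum_i\tilde x_i^2},\qquad \hat g_n^{[R]}(s)=\sum_jW_{nj}(s)(U_j^{[R]}-x_j\hat\beta_R). \tag{3.3}$$

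The proof will show that the denominators are a.s. positive for large $n$.

**Theorem 3.1.** *Under (A0)–(A3), almost surely,*

*(a)* $\hat\beta_c-\beta=o(n^{-1/4})$;

*(b)* $\max_{s\in T_n}|\hat g_n^c(s)-g(s)|=o(n^{-1/4})$.

**Theorem 3.2.** *Under (A0)–(A4), almost surely,*

*(a)* $\hat\beta_I-\beta=o(n^{-1/4})$;

*(b)* $\max_{s\in T_n}|\hat g_n^{[I]}(s)-g(s)|=o(n^{-1/4})$.

**Theorem 3.3.** *Under (A0)–(A4), almost surely,*

*(a)* $\hat\beta_R-\beta=o(n^{-1/4})$;

*(b)* $\max_{s\in T_n}|\hat g_n^{[R]}(s)-g(s)|=o(n^{-1/4})$.

Taking $s=t$ gives Theorems 3.1–3.3 of [8], read as in Remarks 2.1 and 2.2. Theorem 3.1(b) also contains Lemma 5.4 of [8].

## 4. Preliminary Lemmas

The indicators are independent of the errors. By Fubini's theorem we may therefore fix a sequence $(\delta_i)$ for which the almost sure conditions in (A1) and (A3) hold. All weights are then nonrandom. The letter $C$ denotes constants that do not depend on $n$.

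Let $(w_j,d_j)$ be either $(\delta_jW^c_{nj},\delta_j)$, under (A0)–(A3), or $(W_{nj},1)$, under (A0)–(A4). In both cases we now write

$$Sz(s)=\sum_jw_j(s)z_j,\qquad \tilde z_i=z_i-Sz(t_i),\qquad \langle z,z'\rangle=\frac1n\sum_id_iz_iz_i',\qquad \|z\|^2=\langle z,z\rangle.$$

A function $f$ is identified with the vector $(f(t_j))_j$. Products and absolute values of vectors are taken coordinatewise. Put $\eta_i=\epsilon_i-\mu_i\beta$. By (A1)(iii) and (A2), the $\xi_i$ are uniformly bounded, and hence so are the $\tilde\xi_i$.

We use two classical facts about independent centered variables $X_i$. Bernstein's inequality [1, Chapter 2] states that if $|X_i|\le M$ and $\sum_{i\le n}EX_i^2\le V$, then for $u>0$

$$P\Big(\Big|\sum_{i\le n}X_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2V+2Mu/3}\Big). \tag{4.1}$$

Kolmogorov's strong law [4, Chapter 6] states that $\sum_{i\le n}X_i=o(b_n)$ a.s. whenever $0<b_n\uparrow\infty$ and $\sum_iEX_i^2/b_i^2<\infty$. With $b_n=n^{3/4}$ it gives

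$$\frac1n\sum_{i\le n}X_i=o(r_n)\ \text{ a.s.}\qquad\text{if }\sup_iEX_i^2<\infty. \tag{4.2}$$

**Lemma 4.1.** *Let $Z_1,Z_2,\dots$ be independent and centered, with $\sup_jE|Z_j|^p<\infty$ for some $p>4$. Let $\mathcal A_n$ be a set of at most $n+1$ nonrandom vectors $a\in\mathbb R^n$, each satisfying $\sum_j|a_j|\le C$ and $\max_j|a_j|\le m_n$, where $0<m_n=o(n^{-1/2}\log^{-1}n)$. Then*

$$\max_{a\in\mathcal A_n}\Big|\sum_ja_jZ_j\Big|=o(r_n)\quad\text{a.s.}$$

**Lemma 4.2.** *(a) For $f=g$ and $f=h$, $\max_{s\in T_n}|Sf(s)-f(s)|=o(r_n)$.*

*(b) $\|\tilde\xi\|^2$ tends to $\Sigma_1$ for the first choice of $(w,d)$, and to $\Sigma_0$ for the second.*

**Lemma 4.3.** *Let $c_1,c_2,\dots$ be a fixed sequence in $\{0,1\}$. Suppose that the random vectors $U,\rho\in\mathbb R^n$ satisfy*

$$U_i-x_i\beta=g(t_i)+c_i\eta_i+\rho_i,\qquad \max_{i\le n}\frac{|\rho_i|}{1+|\mu_i|}=o(r_n)\ \text{ a.s.} \tag{4.3}$$

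*Define*

$$D=\|\tilde x\|^2-\Xi_\mu^2\langle c,1\rangle,\qquad \hat\beta=\frac{\langle\tilde x,\tilde U\rangle}{D},\qquad \hat g=S(U-x\hat\beta). \tag{4.4}$$

*Then, almost surely, $\liminf D>0$, $\hat\beta-\beta=o(r_n)$ and $\max_{s\in T_n}|\hat g(s)-g(s)|=o(r_n)$.*

## 5. Proof of Main Results and Lemmas

**Proof of Theorem 3.1.** Take $(w_j,d_j)=(\delta_jW^c_{nj},\delta_j)$, $U=y$ and $c_i=1$. Then (4.4) is (3.1), and by (1.1) condition (4.3) holds with $\rho=0$. Apply Lemma 4.3. ∎

**Proof of Theorems 3.2 and 3.3.** Take $(w_j,d_j)=(W_{nj},1)$ and $U_i=c_iy_i+(1-c_i)U_i^{[R]}$. Then (4.4) is (3.2) when $c_i=\delta_i$, and it is (3.3) when $c_i=0$. The identity in (4.3) holds with

$$\rho_i=(1-c_i)\big[x_i(\hat\beta_c-\beta)+\hat g_n^c(t_i)-g(t_i)\big].$$

Since $|x_i|\le C+|\mu_i|$, Theorem 3.1 gives the required bound on $\rho$. Apply Lemma 4.3. ∎

**Proof of Lemma 4.1.** Put $Y_{nj}=Z_jI(|Z_j|\le n^{1/4})$. We have

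$$\sum_jP(|Z_j|>j^{1/4})\le C\sum_jj^{-p/4}<\infty.$$

So almost surely, for all large $n$, $Z_j=Y_{nj}$ for every $j\le n$. Since $EZ_j=0$, we also have $|EY_{nj}|\le n^{-3/4}EZ_j^4$, and thus $|\sum_ja_jEY_{nj}|\le Cn^{-3/4}$ on $\mathcal A_n$.

It remains to bound the sum of the variables $X_j=a_j(Y_{nj}-EY_{nj})$. Inequality (4.1) applies with $M=2m_nn^{1/4}$ and $V=Cm_n$. For fixed $\theta\in(0,1]$ and all large $n$ it gives, for every $a\in\mathcal A_n$,

$$P\Big(\Big|\sum_jX_j\Big|>\theta r_n\Big)\le2\exp\Big(-\frac{\theta^2}{Cm_n\sqrt n}\Big)\le2n^{-3}.$$

Sum over $a\in\mathcal A_n$ and over $n$, apply Borel–Cantelli, and let $\theta\to0$ along a sequence. ∎

**Proof of Lemma 4.2.** (a) Let $L$ be a Lipschitz constant of $f$. By (2.1), for every $a>0$ and uniformly on $T_n$,

$$|Sf(s)-f(s)|\le L\sum_jw_j(s)|t_j-s|\le Lar_n+o(r_n).$$

Since $a$ is arbitrary, (a) follows.

(b) Sort the weights at $t_i$ as $w_{j_1}\ge\dots\ge w_{j_n}$, and put $w_{j_{n+1}}=0$. Summation by parts, (A1)(ii) and (2.2) give, uniformly in $i$,

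$$|Sv(t_i)|=\Big|\sum_{m=1}^n(w_{j_m}-w_{j_{m+1}})\sum_{k\le m}v_{j_k}\Big|\le Cw_{j_1}\sqrt n\log n=o(1).$$

Together with (a) for $h$, this shows that $\max_i|\tilde\xi_i-v_i|\to0$. Now use (A1)(i). ∎

**Proof of Lemma 4.3.** Put $e=U-x\beta$. All estimates below hold almost surely, and those involving $S$ are uniform on $T_n$.

*Step 1. The smoothed terms.* Apply Lemma 4.1 to the vectors $w(s)$, $s\in T_n$, with $Z_j$ equal in turn to $\mu_j$, $c_j\eta_j$ and $|\mu_j|-E|\mu_j|$. This gives

$$S\mu=o(r_n),\qquad S(c\eta)=o(r_n),\qquad S|\mu|=O(1).$$

The last bound implies $Sx=O(1)$ and $S\rho=o(r_n)$. By (4.3) and Lemma 4.2(a), it follows that

$$Se(s)=g(s)+o(r_n). \tag{5.1}$$

By (4.2), $\|\mu\|^2=\Xi_\mu^2\langle1,1\rangle+o(1)$ and $\|\eta\|=O(1)$. In particular $\|\rho\|=o(r_n)$. Therefore

$$\|\tilde x-(\tilde\xi+\mu)\|=o(r_n),\qquad \|\tilde e-c\eta\|=o(r_n). \tag{5.2}$$

*Step 2. The slope.* The vectors $\tilde\xi+\mu$ and $c\eta$ have bounded norms. By (5.2) and Cauchy–Schwarz, substituting them for $\tilde x$ and $\tilde e$ changes $\|\tilde x\|^2$ and $\langle\tilde x,\tilde e\rangle$ by $o(r_n)$. Moreover, Lemma 4.1 with the single vector $a_j=d_j\tilde\xi_j/n$ shows that $\langle\tilde\xi,\mu\rangle$ and $\langle\tilde\xi,c\eta\rangle$ are $o(r_n)$. Hence

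$$D=\|\tilde\xi\|^2+\Xi_\mu^2\langle1-c,1\rangle+o(1),$$

and $\liminf D>0$ by Lemma 4.2(b). The same substitution gives

$$\begin{aligned}
D(\hat\beta-\beta)&=\langle\tilde x,\tilde e\rangle+\beta\Xi_\mu^2\langle c,1\rangle\\
&=\langle\tilde\xi,c\eta\rangle+\frac1n\sum_id_ic_i(\mu_i\eta_i+\beta\Xi_\mu^2)+o(r_n).
\end{aligned}$$

The variables $\mu_i\eta_i+\beta\Xi_\mu^2$ are independent and centered, with bounded variances. By (4.2) the right side is $o(r_n)$, so $\hat\beta-\beta=o(r_n)$.

*Step 3. The curve.* By (5.1), Step 2 and $Sx=O(1)$,

$$\hat g(s)-g(s)=[Se(s)-g(s)]-(\hat\beta-\beta)Sx(s)=o(r_n).\qquad∎$$

## References

1. Boucheron, S., Lugosi, G. and Massart, P., Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, Oxford, 2013.
2. Härdle, W., Liang, H. and Gao, J. T., Partially Linear Models, Physica-Verlag, Heidelberg, 2000.
3. Liang, H., Härdle, W. and Carroll, R. J., Estimation in a semiparametric partially linear errors-in-variables model. Ann. Statist. 27 (1999) 1519–1535.
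4. Petrov, V. V., Limit Theorems of Probability Theory, Clarendon Press, Oxford, 1995.
5. Speckman, P., Kernel smoothing in partial linear models. J. Roy. Statist. Soc. Ser. B 50 (1988) 413–436.
6. Wang, Q. and Sun, Z., Estimation in partially linear models with missing responses at random. J. Multivariate Anal. 98 (2007) 1470–1493.
7. Zhang, J. J. and Xiao, Y. P., Strong consistency rates for the estimators in a heteroscedastic EV model with missing responses. J. Inequal. Appl. 2020 (2020), article 144.
8. Zhang, J. and Zhang, L., Strong consistency rates of estimators in semi-parametric errors-in-variables model with missing responses. Filomat 33:18 (2019) 6073–6089.
9. Zhang, L. and Zhang, J., Strong consistency of estimators under missing responses. J. Appl. Math. Phys. 7 (2019), doi:10.4236/jamp.2019.71008.
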